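\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\begin{document}

\title{A Direct Proof of the Differential Privacy of Perturbed Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider stochastic gradient descent in which each gradient is perturbed by a uniform sample from the unit ball. Tholeti and Kalyani showed that this algorithm is $(0,\hat\delta)$-differentially private for an explicit $\hat\delta$, by combining a formula for spherical caps, a privacy amplification theorem and an adaptive composition theorem. We give a short proof that invokes none of these results. The transcript of the entire run is uniformly distributed, so privacy is lost only when the algorithm takes a step that is impossible for the neighbouring database. A comparison of two intervals bounds the chance of such a step.
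\end{abstract}

\section{Introduction}
A model trained on personal data can reveal information about the individuals who supplied it. Differential privacy limits this leakage by requiring that no single record change the distribution of the output by much \cite{dwork}. For gradient methods, the requirement is usually met by adding noise to the updates \cite{abadi}. Noise is also added in non-convex optimization, where it moves the iterates away from saddle points \cite{ge,jin}.

In \cite{tk}, Tholeti and Kalyani showed that perturbed gradient descent (PrGD), with noise drawn from the unit ball, is private as it stands. Their proof has three layers. The privacy of one noisy gradient is computed from the overlap of two balls, using the cap formula of \cite{li}. An amplification theorem then accounts for the random choice of a record, and a composition theorem \cite{kairouz} accounts for the iterations. The first layer also appears in \cite{he} for one dimension and in \cite[App.~I.7]{yang} for randomized smoothing. Tight total variation versions of the other two are given in \cite{ghazi}. Substituting these results leaves the three layers in place, and we know of no other proof of the theorem in the literature.

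In this work, we observe that the layers are unnecessary. If the sampled indices are recorded along with the noisy gradients, the whole run has a \emph{constant} density on its support, and the constant does not depend on the database. The theorem then reduces to a union bound along a single run.

The tools we use are classical. Bounding a statistical distance by the probability of a bad transcript is the idea of Patarin's H-coefficient technique \cite{patarin,chen}. In the privacy literature, outputs that are impossible for one of the databases are known as distinguishing events \cite{sommer}. Our geometric step is Cavalieri's principle; a cruder comparison, with a cylinder in place of our slab, is used for the ball walk in \cite[Sec.~5]{jerrum}. Our contribution is to notice that these ideas give the full theorem of \cite{tk} directly. We first fix the definitions and the setting, then give the proof, and finally compare it with the existing approach.

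\section{Definitions and background}
We use the following standard notions.
\begin{definition}[Neighbouring databases]
Databases $S$ and $S'$ with $N$ records each are neighbours if they agree outside one position $j$.
\end{definition}
\begin{definition}[$(0,\delta)$-private mechanism]
A randomized mechanism $\mathcal{M}$ is $(0,\delta)$-differentially private if
\begin{equation}
|\Pr(\mathcal{M}(S)\in A)-\Pr(\mathcal{M}(S')\in A)|\le\delta
\end{equation}
for all neighbours $S,S'$ and all measurable sets $A$.
\end{definition}
\begin{definition}[Regularized incomplete beta function]
For $p,q>0$ and $0\le z\le1$,
\begin{equation}\label{eqn:beta}
I_z(p,q)=\frac{\int_0^z u^{p-1}(1-u)^{q-1}\,du}{\int_0^1 u^{p-1}(1-u)^{q-1}\,du}.
\end{equation}
\end{definition}

\section{Problem setting}
A database $S$ consists of records $(x_i,y_i)$, $i=1,\dots,N$. The goal is to minimize the empirical loss $\frac1N\sum_i\ell(f_w(x_i),y_i)$ over $w\in\mathbb{R}^d$. We write
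\[
g_i(w)=\nabla_w\,\ell(f_w(x_i),y_i),
\]
and we write $g_i'$ for the corresponding gradients of a neighbour $S'$. Thus $g_i=g_i'$ for $i\ne j$. As in \cite[Theorem~1]{tk}, $\Delta x$ bounds the Euclidean distance between the gradients of neighbouring databases:
\begin{equation}\label{eqn:sens}
\norm{g_j(w)-g_j'(w)}\le\Delta x\quad\text{for all }w.
\end{equation}
Nothing else is assumed about the loss. The boundedness, smoothness and strict saddle conditions in \cite{tk} serve only a convergence result quoted there from \cite{ge}, which we do not revisit.

\section{Algorithm and guarantees}
Algorithm~\ref{alg:prgd} is the PrGD algorithm of \cite{tk}, with the noisy gradient given the name $z_t$. All the random draws are independent.

\begin{algorithm}[H]
\caption{Perturbed gradient descent (PrGD)}\label{alg:prgd}
\begin{algorithmic}[1]
\State \textbf{Input}: a fixed starting point $w_0$ and a step size $\eta>0$
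\For{$t=1,\dots,T$}
\State Draw $i_t$ uniformly from $\{1,\dots,N\}$
\State Draw $n_t$ uniformly from the unit ball of $\mathbb{R}^d$
\State $z_t\gets g_{i_t}(w_{t-1})+n_t$
\State $w_t\gets w_{t-1}-\eta z_t$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Privacy guarantees}
We call $(i_t,z_t)_{t=1}^T$ the \emph{transcript} of the run. The iterates $w_t=w_0-\eta(z_1+\dots+z_t)$ are functions of the transcript that do not involve the database. Every event concerning the iterates is therefore an event concerning the transcript.

\begin{theorem}[{\cite[Theorem~1]{tk}}]\label{thm:main}
Suppose that Eq.~\ref{eqn:sens} holds with $\Delta x<2$, and put
\[
\delta=1-I_{1-(\Delta x/2)^2}\left(\frac{d+1}{2},\frac12\right).
\]
Then Algorithm~\ref{alg:prgd} is $(0,\hat\delta)$-differentially private with $\hat\delta=T\delta/N$.
\end{theorem}

\begin{proof}
Let $X$ and $X'$ be the transcripts on $S$ and $S'$. We prove the guarantee for the whole transcript, in two steps.
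\begin{itemize}
\item Only impossible transcripts lose privacy:\\
Let $F$ be the set of sequences $(i_t,z_t)_{t=1}^T$ such that
\[
\norm{z_t-g_{i_t}(w_{t-1})}\le1\quad\text{for every }t,
\]
and define $F'$ likewise using $g'$. Let $V$ be the volume of the unit ball. Given the past, $(i_t,z_t)$ has density $1/(NV)$ where the $t$-th inequality holds and $0$ elsewhere, with respect to counting measure times Lebesgue measure. Hence $X$ and $X'$ have densities $c\mathbf{1}_F$ and $c\mathbf{1}_{F'}$, with the same constant $c=(NV)^{-T}$. For any measurable $A$, this gives $\Pr(X\in A\cap F')\le\Pr(X'\in A)$, and so
\begin{equation}\label{eqn:bad}
\Pr(X\in A)-\Pr(X'\in A)\le\Pr(X\notin F').
\end{equation}

\item Impossible steps are rare:\\
In the run on $S$, put $v_t=g_j(w_{t-1})-g_j'(w_{t-1})$. Then $X\notin F'$ exactly when one of the events
\[
E_t=\{i_t=j\ \text{ and }\ \norm{n_t+v_t}>1\}
\]
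occurs. Condition on the steps before $t$. This fixes $v_t$, and we choose orthonormal coordinates in which $v_t=(h,0,\dots,0)$ with $0\le h\le\Delta x$.

Along a chord of the ball parallel to the first axis, the first coordinate $s$ ranges over an interval $[-r,r]$. Adding $v_t$ pushes a piece of length $\min(h,2r)$ out of the ball. The slab $|s|\le\Delta x/2$ contains a piece of length $\min(\Delta x,2r)$, which is at least as long (Fig.~\ref{fig:chords}). Integrating over the chords, the probability of $\norm{n_t+v_t}>1$ is at most the fraction of the ball that lies in the slab. The cross-section at $s$ is a $(d-1)$-dimensional ball of radius $\sqrt{1-s^2}$, so this fraction is
\begin{equation}\label{eqn:slab}
1-\frac{\int_{\Delta x/2}^1(1-s^2)^{\frac{d-1}{2}}\,ds}{\int_0^1(1-s^2)^{\frac{d-1}{2}}\,ds}=\delta,
\end{equation}
by the substitution $u=1-s^2$ in Eq.~\ref{eqn:beta}. As $i_t$ is drawn independently, $\Pr(E_t\mid\text{past})\le\delta/N$.
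\end{itemize}
By the union bound, the right side of Eq.~\ref{eqn:bad} is at most $T\delta/N$. Exchanging $S$ and $S'$ completes the proof.
\end{proof}

\begin{figure}[t]
\centering
\begin{tikzpicture}
\begin{scope}
\clip (0,0) circle (1.4);
\fill[black!20] (0,0) circle (1.4);
\fill[white] (-0.7,0) circle (1.4);
\end{scope}
\draw (0,0) circle (1.4);
\draw[dashed] (-1.12,0.84) -- (1.12,0.84);
\draw[line width=1.6pt] (0.42,0.84) -- (1.12,0.84);
\draw[->] (-0.55,-0.2) -- (0.15,-0.2) node[midway,below] {$v_t$};
\begin{scope}[xshift=3.8cm]
\begin{scope}
\clip (0,0) circle (1.4);
\fill[black!20] (-0.35,-1.5) rectangle (0.35,1.5);
\end{scope}
\draw (0,0) circle (1.4);
\draw[dashed] (-1.12,0.84) -- (1.12,0.84);
\draw[line width=1.6pt] (-0.35,0.84) -- (0.35,0.84);
\draw[<->] (-0.35,-0.2) -- (0.35,-0.2) node[midway,below] {$\Delta x$};
\end{scope}
\end{tikzpicture}
\caption{The points pushed out of the ball (left) and the central slab (right). When $\norm{v_t}=\Delta x$, they meet every horizontal chord in equal lengths.}
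\label{fig:chords}
\end{figure}

\noindent\textbf{Note:} The proof also covers neighbours defined by deleting a record. Let $S'$ be $S$ without record $j$, where $N\ge2$, and suppose that $\norm{g_j(w)-g_k(w)}\le\Delta x$ for all $k$ and $w$. Draw $k_1,\dots,k_T$ independently and uniformly from the indices other than $j$. A run on $S'$ can be generated by drawing $i_t$ from all $N$ indices and using record $k_t$ whenever $i_t=j$. For fixed $k_1,\dots,k_T$, the proof applies with $g_j'=g_{k_t}$ at step $t$. Averaging over these indices gives the same $\hat\delta$.

\subsubsection{Dependence on $d$ and $\Delta x$}
Since $\delta$ is the fraction of the ball inside a slab of width $\Delta x$, it increases with $\Delta x$. For the dependence on $d$, let $a=\Delta x/2\in(0,1)$ and $\rho(s)=(1-s^2)/(1-a^2)$. Eq.~\ref{eqn:slab} gives
\[
\frac{\delta}{1-\delta}=\frac{\int_0^a\rho(s)^{\frac{d-1}{2}}\,ds}{\int_a^1\rho(s)^{\frac{d-1}{2}}\,ds}.
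\]
We have $\rho>1$ on $[0,a)$ and $\rho<1$ on $(a,1]$, so $\delta$ increases with $d$. This covers all dimensions; in \cite{tk}, the trend is derived for odd $d$ from a series expansion.

\subsubsection{The exact worst case}
The bound $\Pr(E_t\mid\text{past})\le\delta/N$ shows that no $E_t$ occurs with probability at least $(1-\delta/N)^T$. By Eq.~\ref{eqn:bad}, we may therefore replace $\hat\delta$ by
\begin{equation}\label{eqn:sharp}
1-(1-\delta/N)^T\le T\delta/N.
\end{equation}
This refinement can also be obtained from the general results in \cite{kairouz,ghazi}.

Under Eq.~\ref{eqn:sens}, it cannot be improved when all the iterates are released. Take the loss $\langle w,x_i\rangle$, so that $g_i(w)=x_i$. Let every input in $S'$ be zero, and obtain $S$ by changing one input to a vector of norm $\Delta x$. On $S'$, no update is longer than $\eta$. On $S$, the $t$-th update is longer than $\eta$ exactly when $E_t$ occurs. These events are independent, and each has probability $\delta/N$ because the chord comparison is an equality for $h=\Delta x$. The event that some update is longer than $\eta$ thus attains the left side of Eq.~\ref{eqn:sharp}.

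\subsection{Discussion}
The proof of Theorem~\ref{thm:main} uses only the product rule for densities, Fubini's theorem, one substitution and the union bound. It replaces the ingredients of \cite{tk} as follows.
\begin{itemize}
\item The composition theorem is replaced by the fact that a product of constants is constant. Adaptivity changes the shape of $F$, but not the density on it.
\item The amplification theorem is replaced by $\Pr(i_t=j)=1/N$. No mixture of distributions is formed, and the guarantee holds even if the sampled indices are published.
\item The volume formulas and the choice of a worst-case event and distance are replaced by $\min(h,2r)\le\min(\Delta x,2r)$. The slicing integral in Eq.~\ref{eqn:slab}, which also underlies \cite{li}, is needed only to write the answer as a beta function.
\end{itemize}

For $(0,\delta)$ privacy, the two general theorems have elementary proofs by maximal coupling; see \cite{ullah} for such couplings in the analysis of noisy gradient descent. That route still has to find the one-step total variation distance, construct a joint law for two runs and check its marginals. Here we only estimate the probability of one event in one run. The shortcut relies on the noise having a flat density, so it does not carry over as it stands to Gaussian or Laplace noise.

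\section{Conclusion}
We gave a self-contained proof of the privacy theorem of Tholeti and Kalyani, with the same hypotheses and the same constant. Since the transcript of PrGD is uniformly distributed, its privacy is governed by the chance of a step that the neighbouring database cannot produce. At each iteration, this chance is at most $1/N$ times the fraction of the unit ball in a central slab of width $\Delta x$.

\end{document}
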